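# Optimal Approximation Ratios for Robust Information Selection under Light and Heavy Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the selection of $K$ information sources for a Bayesian hypothesis test when an attacker inspects the selection and then removes $A$ of them. Performance is measured through the largest misclassification penalty that remains possible, and the resulting objective is not submodular. The guarantee of Bhargav, Sundaram and Ghasemi for this problem requires distinct penalties, and it tends to zero as the number of sources or hypotheses grows. We obtain guarantees that depend only on the two budgets. First, we give a randomized polynomial-time algorithm with ratio $1-1/e-O(A/K+K^{-1/2})$ for every penalty matrix. The constant $1-1/e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Next, we give a deterministic algorithm that has a constant ratio for every fixed attack fraction $c=A/K<1$. This ratio is $(1-o(1))(1-c)$ as $c\to1$, and we show that exceeding $1-c$ is intractable under the Small Set Expansion Hypothesis. Finally, we extend all of these results to the total penalty metric.

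## 1 Introduction

A diagnostic system can tell two situations apart only while some working sensor responds to them differently. Consider an operator who instruments a pipeline in order to distinguish a leak, a stuck valve and an ordinary change in demand. Mistaking a leak for a change in demand costs far more than mistaking it for a valve fault, so some distinctions deserve more of the sensing budget than others. If a saboteur can study the installation and disable part of it, the operator must also decide which distinctions to make redundant.

Bhargav, Sundaram and Ghasemi [1] formalized this task as the Robust Minimum Penalty Information Set Selection (R-MPIS) problem. Their main theorem bounds the performance of a greedy algorithm through four set-function ratios, and the bound vanishes on large instances. In this paper, we show that this deterioration is avoidable. We also identify the asymptotically best ratio when the attacked fraction is close to zero and when it is close to one.

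### 1.1 Related Work

Source selection with misclassification penalties was introduced in [2], and its robust version in [1]. Suppose that there are $n$ sources and $m$ hypotheses. The parameter values in Lemmas 1 and 2 of [1] satisfy $\check\nu\le 1/n$ and $1-\check\alpha=\gamma\le 1/(m-1)$, and the algorithm there requires $\beta\le K/A$. With these values, the ratio in [1, Theorem 2] is at most

$$(\beta-1)\,\check\nu\,(1-\check\alpha)\,\gamma\ \le\ \frac{K-A}{A\,n\,(m-1)^2}. \tag{1}$$

It is zero when two penalties in a row of the penalty matrix coincide.

For monotone submodular objectives, robustness to deletions goes back to Krause et al. [3]. Orlin, Schulz and Udwani [4] obtained the ratio $1-1/e-\varepsilon$ for a constant number of deletions, and $0.387$ for $A=o(\sqrt K)$. Bogunovic et al. [5, 6] extended the ratio $0.387$ to $A=o(K/\log K)$. The guarantees for a linear number of deletions in [6, 7] depend on curvature-type parameters.

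Several of our tools come from earlier work. Dughmi, Roughgarden and Yan [8] used the concavity of coverage under Poisson sampling. Fu, Zhang and Tao [10], working in the addition-robust model of Dütting et al. [9], showed that a stationary point of this concave function retains the ratio $1-1/e$ after any *fixed* set is added to both solutions. Lemma 4 below strengthens their inequality and extends it to our non-submodular objective. The extra slack lets us handle a set chosen *after* the sample is revealed.

Our density and convolution constructions follow classical ideas of Edmonds [11] and Fujishige [12]. Our hardness results start from those of Feige [15] and Manurangsi [17], and use a pruning argument from the study of membership-comparable sets [18, 19].

### 1.2 Contributions

First, we show that the R-MPIS objective is controlled by a weighted coverage function built from the three largest penalties in each row. From this we derive a randomized algorithm with expected ratio

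$$\Big(1-\frac1e\Big)\Big(1-\frac{\lceil 80A+7\sqrt K\,\rceil}{K}\Big)$$

(Theorem 1). The ratio tends to the optimal constant whenever $A=o(K)$. R-MPIS contains robust maximum coverage, and even for that special case the result improves the ratio $0.387$ of [4, 5, 6].

Second, we give a deterministic algorithm for every $A<K$ (Theorem 2). Its ratio exceeds (1) on every instance with $m\ge3$ and $A\ge1$.

Third, we prove the upper bound $\min\{1-1/e,\,1-c\}$ for attack fraction $c$ (Theorem 3). The bound $1-c$ assumes the Small Set Expansion Hypothesis. The algorithms match this upper bound as $c\to0$ and as $c\to1$. For intermediate $c$, they are within a factor $0.61$ of it, and the exact threshold remains open.

## 2 Background and Problem Formulation

We use the model of [1]. Let $\Theta=\{\theta_1,\dots,\theta_m\}$ be the hypotheses and $\mathcal D=\{1,\dots,n\}$ the sources. Source $i$ has a known positive likelihood $\ell_i(\cdot\mid\theta)$ on a finite alphabet, and observations are conditionally independent.

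A source $i$ *covers* the pair $(p,q)$ if $\ell_i(\cdot\mid\theta_p)\ne\ell_i(\cdot\mid\theta_q)$. Let $\chi_{pq}(S)\in\{0,1\}$ indicate that some source in $S$ covers $(p,q)$. The hypotheses observationally equivalent to $\theta_p$ form the set
$$F_{\theta_p}(S)=\{\theta_q:\chi_{pq}(S)=0\}.$$
The penalty matrix $\Xi=[\xi_{pq}]$ is nonnegative, rational and row stochastic, with zero diagonal. The utility of $S$ is
$$\Lambda(S)=\sum_{p=1}^m\Big(1-\max_{\theta_q\in F_{\theta_p}(S)}\xi_{pq}\Big).$$

For integers $0\le A<K$ and a monotone set function $g$, define
$$\operatorname{val}_g(\mathcal I)=\min_{Z\subseteq\mathcal I,\ |Z|\le A}g(\mathcal I\setminus Z),\qquad \mathrm{OPT}_g=\max_{|\mathcal I|\le K}\operatorname{val}_g(\mathcal I).$$

**Problem 1 (R-MPIS).** Given the likelihoods, $\Xi$, $K$ and $A$, find $\mathcal I\subseteq\mathcal D$ with $|\mathcal I|\le K$ that maximizes $\operatorname{val}_\Lambda(\mathcal I)$.

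An algorithm has *ratio* $r$ if its output always has size at most $K$ and satisfies $\mathbb E[\operatorname{val}_\Lambda(\mathcal I)]\ge r\,\mathrm{OPT}_\Lambda$. The minimum is inside the expectation, so the attacker sees the realized selection.

Since $\operatorname{val}_g$ is monotone, we assume that $n>K$ and that optimal sets have size exactly $K$. We write $\rho=1-1/e$.

## 3 Algorithms for Robust Information Selection

In this section, we first replace $\Lambda$ by a simpler function. We then describe a first stage shared by both algorithms, followed by the two ways of completing it.

### 3.1 Structure of the R-MPIS Objective

We work with weighted sums of two kinds of *terms*. A term $\tau$ has a weight $w_\tau>0$ and one or two *slots*. Each slot $\sigma$ is an occurrence of a pair of hypotheses, and $\chi_\sigma$ denotes the indicator of that pair.

- A *single* term has one slot $\sigma$, of weight $\omega_\sigma=w_\tau$. Its value is $h_\tau=\chi_\sigma$.
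- A *double* term has two slots $\sigma,\sigma'$, of weights $\omega_\sigma=\omega_{\sigma'}=w_\tau/2$. Its value is $h_\tau=1+\chi_\sigma\chi_{\sigma'}$.

A list of terms defines
$$H(S)=\sum_\tau w_\tau h_\tau(S),\qquad f(S)=\sum_\sigma\omega_\sigma\chi_\sigma(S).$$
The function $f$ is a weighted coverage function, so it is monotone and submodular, with $f(\emptyset)=0$.

**Lemma 1.** *One can compute a list of at most $2m$ terms and constants $C_0,C_1\ge0$ such that*
$$C_0+H\le\Lambda\le\tfrac32C_0+H,\qquad C_1+f\le\Lambda\le2C_1+f.$$
*Consequently, a ratio $r\le2/3$ for $H$, or a ratio $r\le1/2$ for $f$, gives the same ratio for $\Lambda$.*

*Proof.* Fix a row $p$. Let $\xi_1\ge\xi_2\ge\xi_3$ be its three largest off-diagonal entries, padded with zeros if necessary. Let $\chi_1,\chi_2$ be the indicators of the pairs carrying $\xi_1,\xi_2$.

The $p$th summand of $\Lambda$ equals $1-\xi_1$ if $\chi_1=0$. It equals $1-\xi_2$ if $\chi_1=1$ and $\chi_2=0$. Otherwise it lies in $[1-\xi_3,1]$. It therefore exceeds
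$$(1-\xi_1-\xi_2+\xi_3)+(\xi_1-\xi_2)\chi_1+(\xi_2-\xi_3)(1+\chi_1\chi_2)$$
by an amount in $[0,\xi_3]$. Since $\xi_1+\xi_2+\xi_3\le1$, the first bracket is at least $2\xi_3$. Summing over $p$ and omitting terms of weight zero proves the first pair of inequalities.

For bits $\chi_1,\chi_2$, we have $1+\chi_1\chi_2-(\chi_1+\chi_2)/2\in\{1/2,1\}$. Hence $W/2+f\le H\le W+f$, where $W$ is the total weight of the double terms. This gives the second pair, with $C_1=C_0+W/2$.

These pointwise bounds pass to $\operatorname{val}$ and $\mathrm{OPT}$. If $r\le 2/3$, then $C_0+r\,\mathrm{OPT}_H\ge r(\tfrac32C_0+\mathrm{OPT}_H)\ge r\,\mathrm{OPT}_\Lambda$. The argument for $f$ is the same. ∎

### 3.2 The Anchor Set

For $B\subseteq\mathcal D$ and $j\notin B$, define the density
$$d(j\mid B)=\min_{T\subseteq B}\frac{f(T\cup\{j\})}{|T|+1}.$$
It can be computed in polynomial time by parametric submodular minimization.

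The procedure $\mathrm{Anchor}(b)$, for $b\le K$, starts from $B=\emptyset$ and repeatedly adds a source of maximum density until $|B|=b$. It returns $B$ and $\lambda=\max_{j\notin B}d(j\mid B)$.

**Lemma 2.** *The output of $\mathrm{Anchor}(b)$ has the following properties.*

*(a) $f(T)\ge\lambda|T|$ for all $T\subseteq B$.*

*(b) Every $j\notin B$ has a set $T_j\subseteq B$ with $f(T_j\cup\{j\})\le\lambda(|T_j|+1)$.*

*Proof.* Part (b) is the definition of $\lambda$. For (a), let $i$ be the last member of a nonempty $T$ to be added, and let $B'$ be the set just before that step. For every $j\notin B$,
$$f(T)/|T|\ge d(i\mid B')\ge d(j\mid B')\ge d(j\mid B).\qquad ∎$$

**Lemma 3.** *In polynomial time, and without changing $H$ or $f$, one can split the terms and mark each slot as* reserved *or* free *so that the following hold.*

*(a) The reserved slots have total weight $\lambda b$.*

*(b) For $Y\subseteq B$, the reserved slots not covered by $Y$ have total weight at most $\lambda|B\setminus Y|$.*

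*(c) Each source outside $B$ covers free slots of total weight at most $\lambda$.*

*Proof.* By Lemma 2(a) and the max-flow min-cut theorem, every source in $B$ can send $\lambda$ units of flow to slots that it covers, with slot $\sigma$ receiving at most $\omega_\sigma$ in total. Let $\pi_\sigma\omega_\sigma$ be the amount received.

Split a single term into a reserved copy and a free copy, in proportions $\pi_\sigma$ and $1-\pi_\sigma$. Split a double term into four copies, using the products of these proportions for its two slots. Omit copies of weight zero. The reserved copies of $\sigma$ then have total weight $\pi_\sigma\omega_\sigma$, which proves (a).

A slot not covered by $Y$ receives flow only from $B\setminus Y$, which proves (b). The slots covered by $T_j\cup\{j\}$ have weight at most $\lambda(|T_j|+1)$ and receive at least $\lambda|T_j|$ units of flow, which proves (c). ∎

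### 3.3 Randomized Algorithm for Light Attacks

For $x\in\mathbb R_{\ge0}^{\mathcal D\setminus B}$, let
$$y_\sigma=\sum_{j\notin B}x_j\,\chi_\sigma(\{j\}),\qquad \Phi(x)=\sum_{\sigma\text{ free}}\omega_\sigma(1-e^{-y_\sigma}).$$
Algorithm 1 finds a nearly stationary point of $\Phi$ by Frank–Wolfe steps and samples from it.

> **Algorithm 1: Anchor and Sample**
>
> **Require:** $b=\lceil80A+7\sqrt K\,\rceil<K$. Put $k=K-b$.
>
> 1. Compute $(B,\lambda)=\mathrm{Anchor}(b)$ and apply Lemma 3.
> 2. Set $x=k\,\mathbf e_j$ for any $j\notin B$, where $\mathbf e_j$ is the $j$th unit vector.
> 3. While some $j\notin B$ has $\langle\nabla\Phi(x),k\mathbf e_j-x\rangle>\lambda$, set $x\leftarrow x+(k\mathbf e_j-x)/(2k^2)$.
> 4. Form $R$ by including each $j\notin B$ independently with probability $1-e^{-x_j}$.
> 5. Let $R'$ consist of the first $\min\{k,|R|\}$ members of $R$. Return $\mathcal I=B\cup R'$.

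For the analysis, let $\bar h_\tau$ and $\bar H$ be obtained from $h_\tau$ and $H$ by treating every reserved slot as covered. Fix the final vector $x$ and a comparison set $J\subseteq\mathcal D\setminus B$ with $|J|\le k$. Define
$$t_\sigma=(\chi_\sigma(J)-y_\sigma)e^{-y_\sigma}\ \text{ for free }\sigma,\qquad t_\sigma=0\ \text{ for reserved }\sigma.$$
The partial derivatives of $\Phi$ are nonnegative, so the stopping rule gives

$$\sum_\sigma\omega_\sigma t_\sigma\ \le\ \sum_{j\in J}\partial_j\Phi(x)-\langle\nabla\Phi(x),x\rangle\ \le\ \lambda. \tag{2}$$

**Definition 1.** Let $Y\subseteq B$ be a set of surviving anchors.

- A slot is *open* if it is free and not covered by $Y$. A single term is called free or open when its slot is.
- A free single term is *basic* if $\chi_\sigma(J)=1$ or $y_\sigma\le1/2$. This property does not depend on $Y$.
- A term is *volatile* if it is double, or if it is a free single term that has exactly one of the properties "open" and "basic".

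The attacker's choice of $Y$ affects the sampling error only through the volatile terms. The next lemma shows that each of these terms has a fixed amount of slack.

**Lemma 4.** *Fix $Y\subseteq B$. Let $a_\tau\in\{0,\tfrac12,1\}$ be the fraction of the slots of $\tau$ that are reserved. Then*
$$s_\tau:=\mathbb E\,\bar h_\tau(Y\cup R)-\rho\,\bar h_\tau(Y\cup J)+\sum_{\sigma\in\tau}\frac{\omega_\sigma}{w_\tau}t_\sigma\ \ge\ \frac{a_\tau}{e}+\frac{\mathbf 1[\tau\text{ is volatile}]}{20}.$$

*Proof.* The sample $R$ misses slot $\sigma$ with probability $e^{-y_\sigma}$. We use the inequality $ye^{-y}\le\min\{1/e,\,1-e^{-y}\}$ throughout.

*Single terms.* A reserved term has $s_\tau=1/e$. For a free term, direct substitution gives the following four cases, with $y=y_\sigma$.

| Open | $\chi_\sigma(J)$ | $s_\tau$ | Volatile when | Lower bound when volatile |
|---|---|---|---|---|
| yes | 1 | $e^{-1}-ye^{-y}$ | never | not needed |
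| yes | 0 | $1-(1+y)e^{-y}$ | $y>1/2$ | $1-\frac32e^{-1/2}>0.09$ |
| no | 1 | $e^{-1}+(1-y)e^{-y}$ | always | $e^{-1}-e^{-2}>0.23$ |
| no | 0 | $e^{-1}-ye^{-y}$ | $y\le1/2$ | $e^{-1}-\frac12e^{-1/2}>0.06$ |

All four expressions are nonnegative for $y\ge0$, so the claim holds for single terms.

*Double terms.* Index the slots by $i=1,2$. Put $q_i=e^{-y_i}$ if slot $i$ is open, and $q_i=0$ otherwise. Let
$$m_i=\min\{1/e,\,1-q_i\},\qquad z=\bar h_\tau(Y\cup J)-1\in\{0,1\}.$$
If $z=1$, then $J$ covers every open slot of the term. Hence $t_i\ge zq_i-m_i$ in all cases. Increasing events of an independent sample are positively correlated (Harris's inequality), so
$$s_\tau\ge1+(1-q_1)(1-q_2)-\rho(1+z)+\tfrac12(t_1+t_2).$$

If both slots are reserved, the right side is $2/e>1/e+1/20$.

Suppose that only slot 1 is reserved, so that $q_1=t_1=0$. For $z=0$, the right side is at least $1/e$. For $z=1$, it is at least $2/e-(q_2+m_2)/2\ge2/e-1/2$. Both bounds exceed $1/(2e)+1/20$, because

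$$\frac3{2e}-\frac12>\frac1{20}. \tag{3}$$

Suppose that neither slot is reserved and $z=0$. Then
$$s_\tau\ge\frac1e+(1-q_1)(1-q_2)-\frac{m_1+m_2}2.$$
If some $1-q_i\le1/4$, this is at least $1/(2e)-1/8>1/20$. Otherwise it is at least $1/16$.

Finally, suppose that neither slot is reserved and $z=1$. Then
$$s_\tau\ge\frac2e+q_1q_2-\frac{q_1+q_2+m_1+m_2}2.$$
If $q_1\ge1/2$, we use $q_1q_2\ge q_2/2$, $q_1+m_1\le1$ and $m_2\le1/e$ to obtain the left side of (3) as a lower bound. The case $q_2\ge1/2$ is symmetric. If $q_1,q_2\le1/2$, then $q_1q_2-(q_1+q_2)/2\ge-1/4$, and so $s_\tau\ge1/e-1/4>1/20$. ∎

To treat all attacks at once, we use Finner's generalization of Hölder's inequality [13]. Let $g_\tau\ge0$ be a function of the independent random variables indexed by a set $N_\tau$. Let $\alpha_\tau\ge0$ satisfy $\sum_{\tau:\,j\in N_\tau}\alpha_\tau\le1$ for every $j$. Then

$$\mathbb E\prod_\tau g_\tau^{\alpha_\tau}\le\prod_\tau(\mathbb E\,g_\tau)^{\alpha_\tau}. \tag{4}$$

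**Lemma 5.** *Let $\mathcal Y=\{Y\subseteq B:|B\setminus Y|\le A\}$. For every fixed $J\subseteq\mathcal D\setminus B$ with $|J|\le k$,*
$$\mathbb E\,\min_{Y\in\mathcal Y}\big[\bar H(Y\cup R)-\rho\,\bar H(Y\cup J)\big]\ \ge\ \lambda(2A+\sqrt K).$$

*Proof.* If $\lambda=0$, Lemma 3(c) gives $\bar H(Y\cup R)=\bar H(Y\cup J)$, and the claim follows. Assume that $\lambda>0$, and let $W_Y$ be the total weight of the terms that are volatile for $Y$. Summing Lemma 4 with weights $w_\tau$, and using (2) and Lemma 3(a), gives

$$\mathbb E\,\bar H(Y\cup R)-\rho\,\bar H(Y\cup J)\ \ge\ \frac{\lambda b}e-\lambda+\frac{W_Y}{20}. \tag{5}$$

Let $\Delta$ be the sum of $w_\tau(\chi_\sigma(R)-\mathbb E\chi_\sigma(R))$ over the basic terms. It has mean zero and does not depend on $Y$. A nonvolatile term is either constant in $R$, or both basic and open. Therefore

$$\bar H(Y\cup R)-\mathbb E\,\bar H(Y\cup R)=\Delta+\sum_{\tau\text{ volatile}}w_\tau\zeta_\tau. \tag{6}$$

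Here $\zeta_\tau=\mathbb E\chi_\sigma(R)-\chi_\sigma(R)$ for a volatile basic term, and $\zeta_\tau=\bar h_\tau(Y\cup R)-\mathbb E\,\bar h_\tau(Y\cup R)$ for any other volatile term.

Each $\zeta_\tau$ has mean zero and takes values in an interval of length one. Hoeffding's lemma gives $\mathbb E\,e^{-2\zeta_\tau/5}\le e^{1/50}$.

Moreover, $\zeta_\tau$ depends only on the sources that cover a free slot of $\tau$. By Lemma 3(c), each source outside $B$ affects terms of total weight at most $2\lambda$. We may thus apply (4) with $\alpha_\tau=w_\tau/(2\lambda)$ and $g_\tau=e^{-2\zeta_\tau/5}$. For
$$D_Y=-\sum_{\tau\text{ volatile}}w_\tau\zeta_\tau-\frac{W_Y}{20},$$
this yields $\mathbb E\,e^{D_Y/(5\lambda)}\le1$. Since $|\mathcal Y|\le80^A(1+1/80)^b$, Jensen's inequality gives
$$\mathbb E\max_{Y\in\mathcal Y}D_Y\le5\lambda\ln|\mathcal Y|\le\lambda\Big(22A+\frac b{16}\Big).$$

By (5) and (6), the expectation in the statement is at least $\lambda\,(b/e-b/16-22A-1)$. Finally,
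$$b/e-b/16\ge0.3\,b\ge24A+2.1\sqrt K,$$
which proves the claim. ∎

We now obtain our main result.

**Theorem 1.** *Consider any instance of R-MPIS with $b=\lceil80A+7\sqrt K\,\rceil<K$. Algorithm 1 runs in polynomial time and returns a set $\mathcal I$ with $|\mathcal I|\le K$ and*
$$\mathbb E[\operatorname{val}_\Lambda(\mathcal I)]\ \ge\ \Big(1-\frac1e\Big)\Big(1-\frac bK\Big)\mathrm{OPT}_\Lambda.$$

*Proof.* We first bound the number of iterations. The algorithm maintains $x\ge0$ and $\sum_jx_j=k$, so $0\le\Phi(x)\le\lambda k$ by Lemma 3(c). Along the segment from $x$ to $k\mathbf e_j$, the second derivative of $\Phi$ has absolute value at most
$$\sum_{\sigma\text{ free}}\omega_\sigma\big(k\chi_\sigma(\{j\})-y_\sigma\big)^2\le k\sum_{\sigma\text{ free}}\omega_\sigma\big(k\chi_\sigma(\{j\})+y_\sigma\big)\le2\lambda k^2.$$
Each iteration therefore increases $\Phi$ by more than $\lambda/(4k^2)$, and there are at most $4k^3$ iterations. If $\lambda=0$, there are none.

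Let $Z$ be an optimal attack on $\mathcal I$ for the function $H$, and put $Y^*=B\setminus Z\in\mathcal Y$. Consider a slot that counts as covered in $\bar H(Y^*\cup R)$ but is not covered by $\mathcal I\setminus Z$. It is either reserved and not covered by $Y^*$, or free and covered by $(R\setminus R')\cup(Z\cap R')$.

By Lemma 3(b) and (c), these slots have total weight at most $\lambda(A+|R\setminus R'|)$. Uncovering a slot lowers the objective by at most twice its weight. Also, $|R|$ has mean and variance at most $k$, so
$$\mathbb E|R\setminus R'|\le\mathbb E\big(|R|-\mathbb E|R|\big)_+\le\sqrt k/2.$$
Together with Lemma 5, this shows that for every fixed comparison set $J$,

$$\mathbb E[\operatorname{val}_H(\mathcal I)]\ \ge\ \mathbb E\,\bar H(Y^*\cup R)-\lambda(2A+\sqrt K)\ \ge\ \rho\,\mathbb E\,\bar H(Y^*\cup J). \tag{7}$$

Let $O$ attain $\mathrm{OPT}_H$. Choose a uniformly random $b$-subset $Q\subseteq O$, independently of $R$, and put $J=O\setminus(B\cup Q)$. Then $|J|\le k$.

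For a fixed $Y\in\mathcal Y$, let $O_Y=O\setminus(B\setminus Y)$. We have $H(O_Y)\ge\mathrm{OPT}_H$ and $Y\cup J\supseteq O_Y\setminus Q$. When $Q$ is removed from $O_Y$, a single term of value one drops to zero with probability at most $b/K$. A double term of value two drops to one with probability at most $2b/K$. Thus
$$\mathbb E_Q\,\bar H(Y\cup J)\ge\mathbb E_Q\,H(O_Y\setminus Q)\ge(1-b/K)\,\mathrm{OPT}_H.$$
Averaging (7) over $Q$ proves the stated ratio for $H$. This ratio is below $2/3$, so Lemma 1 transfers it to $\Lambda$. ∎

**Remark 1.** For every fixed $\varepsilon\in(0,1)$, the ratio $1-1/e-\varepsilon$ is attainable in polynomial time whenever $A\le\varepsilon K/160$. If $K\ge256/\varepsilon^2$, then $b\le\varepsilon K$ and Theorem 1 applies. Otherwise, exhaustive search takes polynomial time.

**Remark 2.** We count exponentials and Bernoulli draws as elementary operations. With polynomially many bits, the error in the stopping rule is absorbed by the unused $0.1\lambda\sqrt K$ in the proof of Lemma 5. The error in sampling changes the ratio by an exponentially small amount.

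### 3.4 Greedy Algorithm for Arbitrary Attack Budgets

Let $L=K-A$ be the number of sources that survive a full attack. Given an anchor set $B$ and its value $\lambda$, define
$$G(X)=\min_{T\subseteq B}\big[f(T\cup X)-\lambda|T|\big],\qquad X\subseteq\mathcal D\setminus B.$$
This function can be evaluated by submodular minimization. We call a set $T$ that attains the minimum a *minimizer for $X$*.

> **Algorithm 2: Anchor and Greedy**
>
> **Require:** an integer $k$ with $0\le k<L^2/K$. Put $b=K-k$.
>
> 1. Compute $(B,\lambda)=\mathrm{Anchor}(b)$ and set $R=\emptyset$.
> 2. Repeat $k$ times: add to $R$ a source $j\notin B\cup R$ that maximizes $G(R\cup\{j\})$.
> 3. Return $\mathcal I=B\cup R$.

**Lemma 6.** *The function $G$ is monotone and submodular, $G(\emptyset)=0$, and all its marginal gains are at most $\lambda$. If $X'\subseteq X$, then every minimizer for $X$ contains a minimizer for $X'$.*

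*Proof.* Monotonicity is inherited from $f$. Lemma 2 gives $G(\emptyset)=0$ and $G(\{j\})\le\lambda$. Let $T,T'$ be minimizers for arbitrary sets $X,X'$. By submodularity of $f$,
$$G(X)+G(X')\ge\big[f(T\cup T'\cup X\cup X')-\lambda|T\cup T'|\big]+\big[f((T\cap T')\cup(X\cap X'))-\lambda|T\cap T'|\big].$$
The two brackets are at least $G(X\cup X')$ and $G(X\cap X')$, respectively. This proves submodularity, and hence the bound on marginal gains. If $X'\subseteq X$, both estimates must be equalities, so $T\cap T'$ is a minimizer for $X'$. ∎

**Theorem 2.** *Consider any instance of R-MPIS. Let $s=L/K$, $\mu=\min\{1,A/L\}$ and $u=k/L$. Algorithm 2 is deterministic, runs in polynomial time, and has ratio*

$$r(u)=\min\left\{\frac{s(2-u-e^{-u})}{1+s-su},\ \ \frac{s(1-u)}{1-su},\ \ \frac{1-\mu u}{2-\mu u}\right\}. \tag{8}$$

*Proof.* Since $r(u)\le1/2$, Lemma 1 allows us to work with $f$. Let $O$ attain $V=\mathrm{OPT}_f$, and assume that $V>0$. Every subset of $O$ with at least $L$ members has value at least $V$.

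Let $Z$ be an optimal attack on $\mathcal I$, and put $Y=B\setminus Z$ and $v=f(\mathcal I\setminus Z)$. By the definition of $G$ and Lemma 6,

$$v\ge G(R\setminus Z)+\lambda|Y|\ge G(R)+\lambda(b-A)=G(R)+\lambda L(1-u). \tag{9}$$

Next, let $X_0\subseteq R\setminus Z$ and $X_0\subseteq X\subseteq\mathcal D\setminus B$, and let $T$ be a minimizer for $X$. Submodularity and monotonicity of $f$ give

$$\begin{aligned}f(Y\cup X)&\le f(Y\cup X_0)+f(T\cup X)-f((T\cap Y)\cup X_0)\\&\le v+G(X)-G(X_0)+\lambda|T\cap Z|.\end{aligned} \tag{10}$$

*Case 1: some $J\subseteq\mathcal D\setminus B$ with $|J|\le L$ satisfies $V\le\lambda b+G(J)$.* After $k$ steps, the greedy algorithm attains at least a fraction $1-e^{-k/L}$ of the value of any set of size at most $L$ [14]. Hence (9) gives
$$\frac vV\ge\frac{\lambda L(1-u)+(1-e^{-u})G(J)}{\lambda b+G(J)}.$$
The right side is monotone in $G(J)\in[0,\lambda L]$. Its values at the two endpoints are the first two expressions in (8).

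*Case 2: no such set exists.* Put $J=O\setminus B$. We have $|J|<L$, since an $L$-subset $J'\subseteq J$ would satisfy $V\le f(J')\le\lambda b+G(J')$. Let $T$ be a minimizer for $J$, and put $C=(O\cap B)\setminus T$. We have $|C|>A$, since otherwise
$$V\le f(O\setminus C)\le f(T\cup J)\le\lambda b+G(J).$$

Let $a=|T\cap Z|$. At most $A-a$ members of $C$ are attacked, so $|C\setminus Z|>a$. If $a\ge L$, then $v\ge f(C\setminus Z)\ge V$, and we are done.

Otherwise, choose an $L$-subset $O'\subseteq O\setminus Z$ that contains at least $a$ members of $C$. The set $J'=O'\setminus B$ has size at most $L-a$, and by Lemma 6 it has a minimizer inside $T$. Also, $O'\subseteq Y\cup J'$. Applying (10) with $X_0=\emptyset$ and $X=J'$ gives

$$V-v\le\lambda(L-a)+\lambda a=\lambda L. \tag{11}$$

Let $\delta$ be the largest marginal gain of $G$ at $R$. The greedy rule and submodularity imply $G(R)\ge k\delta$. Apply (10) again, now with $X_0=R\setminus Z$ and $X=X_0\cup J'$. Since $G(X)\le G(R)+\delta L$ and $G(X_0)\ge G(R)-\lambda|R\cap Z|$, we obtain $V-v\le\lambda A+\delta L$. Together with (11), this gives

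$$V-v\le\lambda\mu L+\delta L. \tag{12}$$

Finally, $u(1+\mu)\le s(1+A/L)=1$. By (9), (11) and (12),
$$v\ge u(\lambda\mu L+\delta L)+(1-u-\mu u)\lambda L\ge(1-\mu u)(V-v).$$
Rearranging gives the third expression in (8). ∎

The parameters enter the two guarantees as follows.

- **Effect of $\Xi$, $m$ and $n$.** Neither ratio depends on them. Equal or nearly equal penalties are allowed.
- **Effect of $u$.** We have $r(0)=s/(1+s)$. For $0<s<1$, a small positive $u$ is strictly better, because the first expression in (8) is the unique minimum at $u=0$ and has positive derivative there.
- **Effect of $c=A/K$.** For large $K$, the ratio in Theorem 1 exceeds $1/2$ when $c\le1/400$. As $c\to1$, the ratio $r(0)$ is $(1-o(1))(1-c)$.

## 4 Limits of Efficient Information Selection

In this section, we show that neither limiting ratio can be improved. We begin by embedding coverage problems in R-MPIS.

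**Lemma 7.** *Given subsets $U_1,\dots,U_n$ of a finite set $\Omega$, one can construct an R-MPIS instance with binary observations in which $\Lambda(S)=2\,|\bigcup_{i\in S}U_i|$.*

*Proof.* For each $x\in\Omega$, create two hypotheses $\theta_x,\theta'_x$. Confusing either one with the other has penalty one, and all other penalties are zero. Source $i$ is Bernoulli$(2/3)$ under $\theta'_x$ for $x\in U_i$, and Bernoulli$(1/3)$ under every other hypothesis. Each of the two rows belonging to $x$ then contributes $\mathbf 1[x\in\bigcup_{i\in S}U_i]$. ∎

We use two known results, each valid for every fixed $\delta>0$.

**Coverage gap (Feige [15]).** Given a set system and an integer $L$, it is NP-hard to distinguish the case in which $L$ sets cover everything from the case in which any $L$ sets cover at most a fraction $1-1/e+\delta$.

**Bisection gap (Manurangsi [17, Lemma 4]).** Assume the Small Set Expansion Hypothesis (SSEH) of [16]. Given a hypergraph with edge set $E$, it is NP-hard to distinguish the following cases.

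- *Yes:* the vertices can be bisected so that each half contains at least $(1/2-\delta)|E|$ hyperedges.
- *No:* every set of at most half of the vertices contains at most $\delta|E|$ hyperedges.

**Theorem 3.** *Fix a rational $c\in[0,1)$ and $\varepsilon>0$, and consider R-MPIS with $A=\lceil cK\rceil$. Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) No randomized polynomial-time algorithm has ratio $1-1/e+\varepsilon$.*

*(b) Under SSEH, no randomized polynomial-time algorithm has ratio $1-c+\varepsilon$.*

*Proof.* By Lemma 7, we may measure value by the number of covered elements.

(a) This is a padding argument; compare [4, Lemma 3]. Given an instance of the coverage gap, choose $K=O(L)$ with $K-\lceil cK\rceil=L$. Add $A$ sources that each cover everything. If $L$ original sets cover everything, then selecting them together with the new sources keeps everything covered under every attack.

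From any selection, an attacker can delete all the new sources and leave at most $L$ original sets. On a yes-instance, an algorithm with the stated ratio would therefore yield, with probability at least $\varepsilon/2$, at most $L$ original sets covering a fraction at least $1-1/e+\varepsilon/2$. Repetition decides the coverage gap with $\delta=\varepsilon/4$.

(b) We may assume that $0<\varepsilon<c$. Put $q=\lceil4/\varepsilon\rceil$, and choose an integer $t$ and then $\delta>0$ such that
$$\max\{2^{-t},\,5qt\delta\}\le\tfrac14\min\{\varepsilon,1-c\}.$$
Suppose that an algorithm with the stated ratio exists. Given Boolean formulas $\psi_1,\dots,\psi_q$, we will use it to discard one formula while preserving the satisfiability of their disjunction.

*Construction.* Reduce each $\psi_i$ to an instance of the bisection gap with edge set $E_i$, so that satisfiable formulas give yes-instances. Hyperedges are nonempty, and by duplicating them we may assume that $|E_i|\ge2$. Let
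$$\Omega=E_1^t\times\dots\times E_q^t,\qquad K=|\Omega|.$$
The coordinates of $\Omega$ form $q$ blocks of length $t$. The sources are the pairs $(g,x)\in\{1,\dots,q\}\times\Omega$, and we call $g$ the *group* of the source. Source $(g,x)$ covers $x'\in\Omega$ if the hyperedges of $x$ and $x'$ intersect in every coordinate outside block $g$. The instance has polynomial size.

In the next two steps, assume that $\psi_j$ is the only satisfiable formula.

*Group $j$ is robust.* For $i\ne j$, a subset of $E_i$ of density greater than $\delta$ spans more than half of the vertices. Any two such subsets therefore contain a pair of intersecting hyperedges, one from each.

This property extends to products. Suppose that each of $N$ coordinates carries a relation under which any two subsets of density greater than $\delta$ contain a related pair. Then any two subsets of the product with density greater than $N\delta$ contain a pair related in all coordinates. Indeed, in each subset, more than a fraction $\delta$ of the values of the first coordinate have fibers of density greater than $(N-1)\delta$. Choose a related pair of such values and apply induction to their fibers.

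Apply this with $N=qt$, using the complete relation on block $j$ and intersection elsewhere. It follows that any set of more than $qt\delta K$ sources of group $j$ leaves at most $qt\delta K$ elements uncovered. Since $K\ge2^t$, we have $K-A\ge(1-c)K-1>qt\delta K$. Selecting all of group $j$ thus shows that

$$\mathrm{OPT}\ge(1-qt\delta)K. \tag{13}$$

*The other groups have a common weakness.* Fix a bisection witnessing the yes-case for $E_j$. Call $x\in\Omega$ *labelled* if each of its hyperedges in block $j$ lies within one half. Its label in $\{0,1\}^t$ records these halves, and a source $(g,x)$ inherits the label of $x$.

At most a fraction $2t\delta$ of $\Omega$ is unlabelled, and each label is carried by a fraction at least $(1/2-\delta)^t$. A labelled source outside group $j$ covers no element with a different label.

Let $\mathcal I$ be a feasible selection with $\eta K$ sources in group $j$. Put $\eta'=\eta+2qt\delta$, and suppose first that $\eta'\le c$. The attacker deletes the selected sources that are in group $j$ or are unlabelled, using at most $\eta'K$ deletions. It then takes the $\lfloor(c-\eta')2^t\rfloor$ labels carried by the fewest remaining sources, and deletes the sources with those labels. This uses at most $(c-\eta')K$ further deletions.

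Every element with one of those labels is now uncovered. Such elements form a fraction at least $c-\eta'-2^{-t}-2t\delta$ of $\Omega$. Hence

$$\operatorname{val}(\mathcal I)\le(1-c+\eta+2^{-t}+4qt\delta)K. \tag{14}$$

If $\eta'>c$, this bound holds trivially.

*Discarding a formula.* By (13), (14) and the assumed ratio, the algorithm's output satisfies
$$\mathbb E\,\eta\ge\varepsilon-2^{-t}-5qt\delta\ge\varepsilon/2$$
whenever $\psi_j$ is the only satisfiable formula. Run the algorithm independently polynomially many times, and discard the formula whose group receives the smallest average share of the budget. That share is at most $1/q\le\varepsilon/4$. By Hoeffding's inequality, a formula that is the only satisfiable one is discarded with exponentially small probability. In every other situation, any discard preserves the satisfiability of the disjunction.

*Deciding satisfiability.* Start with a list containing the input formula. For each variable in turn, replace every formula in the list by its two restrictions. While the list has at least $q$ members, apply the discarding procedure to any $q$ of them. The list never has more than $2q$ members, so there are only linearly many discards. With high probability, the final list contains a true formula if and only if the input was satisfiable. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction. ∎

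## 5 The Total Penalty Metric

The paper [1] also studies the M-RMPIS problem, in which $\Lambda$ is replaced by
$$\Gamma(S)=\sum_{p=1}^m\Big(1-\sum_{\theta_q\in F_{\theta_p}(S)}\xi_{pq}\Big).$$
When $\Gamma$ has curvature one, the ratio in [1, Theorem 3] is $(1-1/e)\max\{1/(A+1),\,1/(K-A)\}$. For a fixed attack fraction in $(0,1)$, this is $O(1/K)$.

**Corollary 1.** *Theorems 1, 2 and 3 hold for M-RMPIS with the same ratios.*

*Proof.* The rows of $\Xi$ sum to one, so $\Gamma(S)=\sum_{p,q}\xi_{pq}\chi_{pq}(S)$. This is a list of single terms with $H=f=\Gamma$, and the proofs of Theorems 1 and 2 apply to any list of terms. On the instances of Lemma 7, we have $\Gamma=\Lambda$. ∎

## 6 Numerical Comparison of the Guarantees

The table evaluates the proved bounds as $K\to\infty$ with $A/K\to c$. The entries are worst-case guarantees, truncated to three decimals. In every row, the bound (1) from [1] tends to zero.

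| $c$ | Algorithm | Guaranteed ratio | Upper bound (Theorem 3) |
|---|---|---|---|
| 0.0001 | Algorithm 1 | 0.627 | 0.632 |
| 0.001 | Algorithm 1 | 0.581 | 0.632 |
| 0.1 | Algorithm 2, $u=0.11$ | 0.496 | 0.632 |
| 0.25 | Algorithm 2, $u=0.30$ | 0.471 | 0.632 |
| 0.5 | Algorithm 2, $u=0.44$ | 0.357 | 0.500 |
| 0.75 | Algorithm 2, $u=0.23$ | 0.204 | 0.250 |
| 0.9 | Algorithm 2, $u=0.09$ | 0.091 | 0.100 |

For every $s\in(0,1]$, we have $s/(1+s)\ge\min\{\rho,s\}/(1+\rho)$. Algorithm 2 is therefore within a factor $1/(2-1/e)>0.61$ of the upper bound at every fixed attack fraction.

## 7 Conclusion

We showed that robust information selection admits guarantees that depend only on the selection and attack budgets, under both the maximum and the total penalty metric. Under the stated complexity assumptions, the best polynomial-time ratio tends to $1-1/e$ as the attack fraction $c$ tends to zero, and it is asymptotic to $1-c$ as $c$ tends to one. We have not determined the exact threshold at a fixed $c\in(0,1)$. It also remains open whether a deterministic algorithm can approach $1-1/e$ for all $A=o(K)$.
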